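# Sharp convergence thresholds for the Gaussian expansion of perturbed Ornstein–Uhlenbeck stationary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expansion, in powers of a bounded Lipschitz drift $\beta$, of the stationary distribution of a perturbed non-degenerate Ornstein–Uhlenbeck process, written in normalized coordinates. Among drifts bounded by a large constant $M$, the Lipschitz threshold that guarantees convergence is asymptotic to $\frac\pi2M^2e^{-M^2/2}$. Among centered drifts in large dimension $d$, it is asymptotic to $\sqrt{2\log d/d}$. Below these thresholds, convergence requires neither reversibility nor a gradient structure. Just above them, we construct smooth gradient drifts for which every truncation has total variation error at least $1/2$, and the error grows exponentially with the order. Sharp zero-free discs for Gaussian integrals follow.

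**Keywords:** invariant measure, perturbation series, radius of convergence, Wiener chaos, partition function zeros

## 1 Introduction

**The problem.** Let $Y$ be the $\mathbb R^d$-valued solution of
$$dY_t=[-AY_t+\beta(Y_t)]\,dt+\Sigma\,dW_t,\tag{1.1}$$
and let $X$ be the Ornstein–Uhlenbeck process obtained for $\beta=0$. Write $\mu^Y$ and $\mu^X$ for their stationary distributions. For reversible $X$ and $k=1,2$, Gobet and She [GS16] approximate $\mu^Y$ by
$$\mu^{Y,k}(dx)=(1+c_1(x)+\dots+c_k(x))\,\mu^X(dx),\tag{1.2}$$
where $c_j$ is homogeneous of degree $j$ in $\beta$. They observe that the construction should extend to any order. Their only smallness hypothesis, (H-vi), compares the Lipschitz constant of $\beta$ with the contraction rate of $X$. They also suggest that centering the perturbation should improve the accuracy.

We determine when raising the order is guaranteed to succeed. Normalize $X$ so that $\mu^X$ is standard Gaussian and the contraction rate is at least one (Section 2.1). For $A=\mathrm{Id}$, (H-vi) then reads $\operatorname{Lip}\beta<1$. This turns out to be far from sufficient.

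- Over all drifts with $|\beta|_\infty\le M$, the critical Lipschitz constant is $(\frac\pi2+o(1))M^2e^{-M^2/2}$ as $M\to\infty$ (Theorem 1).
- Over all dimensions and all drifts of $L^2(\mu^X)$-norm at most $M$ that are orthogonal to polynomials of degree less than a fixed $r\ge1$, it is $\exp(-(1+o(1))M^2/(2r+2))$ (Theorem 2). Centering thus halves the exponent, and removing the whole affine part divides it by three.
- Over all bounded centered drifts on $\mathbb R^d$, it is $(1+o(1))\sqrt{2\log d/d}$ as $d\to\infty$ (Theorem 3).

These are worst-case thresholds: above them some drifts give a divergent expansion, while others do not. Our examples have $|\beta|_\infty$ large, so they are consistent with the fixed-order bounds of [GS16].

**Background results.** Invariant densities for bounded perturbations of the Ornstein–Uhlenbeck operator go back to Shigekawa [Shi87]. Representing a perturbed invariant density by a Neumann series is classical; see [Ram09], [LS16, Theorem 5.2] and [IOS17, Proposition 2]. The explicit radii in [Ram09] and [IOS17] come from an operator norm, and [IOS17] leaves open whether the resulting condition is necessary for its kinetic model.

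In our setting the norm argument gives convergence when $|\beta|_\infty<1$, or when $\beta$ is centered and $(\sqrt d+3)\operatorname{Lip}\beta<1$. We go beyond both conditions by unbounded factors and give matching counterexamples. To our knowledge, the thresholds are new.

For gradient drifts, divergence is caused by a complex zero of a partition function, as in the theory of Yang and Lee [YL52]. Barvinok [Bar26] proves zero-freeness for Gaussian integrals whose exponent is a sum of Lipschitz terms with controlled dependencies. For a single term, his condition is a Lipschitz constant at most $1/8$. Section 4 gives sharp results under a Hessian bound, with no locality assumption.

**Proof strategy.** We show that the operator generating the corrections lowers the Hermite degree, up to an error proportional to $\operatorname{Lip}\beta$ and independent of $d$. We then compare it with a weighted shift. The exponential spectral sensitivity of shifts is a familiar phenomenon [TE05]. The constant $\pi/2$ comes from analyzing near-equality in the comparison.

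**Outline of the paper.** Section 2 sets up the expansion and the tools for both directions. Section 3 states and proves the thresholds. Section 4 applies them to Gaussian integrals.

**Notations and basic definitions.**

*Norms.* $\gamma$ is the standard Gaussian measure and $\mathbb E$ is integration against $\gamma$. The norm of the complex space $L^2(\gamma)$ is $\|\cdot\|$, for scalar or vector-valued functions. The pairing $\langle f,g\rangle=\mathbb E[fg]$ is bilinear, and $T^*$ is the transpose of $T$. As in [GS16], $|\nu|_{TV}=\sup_{|h|\le1}|\int h\,d\nu|$.

*Chaos.* $\mathrm{He}_n$ is the $n$-th Hermite polynomial and $\mathcal H_n$ is the $n$-th Wiener chaos. The projection onto $\mathcal H_n$ is $\Pi_n$, and $y_n=\Pi_ny$. We define $\Pi_{\le n}$ and $\Pi_{\ge n}$ accordingly, with $\Pi_{\ge n}=\mathrm{Id}$ for $n\le0$. With $N=\sum_n n\Pi_n$,
$$\mathbb E[\nabla f\cdot\nabla g]=\langle f,Ng\rangle,\qquad \nabla\Pi_{\ge n}=\Pi_{\ge n-1}\nabla .$$

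*Rank.* The field $\beta$ has *rank at least $r$* if $\Pi_{\le r-1}\beta=0$. It is *centered* if $\mathbb E\beta=0$.

## 2 Preliminary results

### 2.1 The normalized Ornstein–Uhlenbeck process

Suppose that $-A$ is Hurwitz and $\Sigma\Sigma^\top$ is non-singular, and let $V$ be the covariance of $\mu^X$. Apply the map $x\mapsto V^{-1/2}x$ and rescale time by $\frac12\lambda_{\min}(V^{-1/2}\Sigma\Sigma^\top V^{-1/2})$. This gives the first of our two standing assumptions.

**(A-i)** $\Sigma\Sigma^\top=A+A^\top\ge2\,\mathrm{Id}$. In particular $\mu^X=\gamma$.

**(A-ii)** $\beta:\mathbb R^d\to\mathbb R^d$ is bounded and Lipschitz.

The generator of $X$ is $L=-\sum_{i,j}A_{ij}(x_j-\partial_j)\partial_i$. It preserves each $\mathcal H_n$, and for polynomials $g$,
$$\operatorname{Re}\langle\bar g,-Lg\rangle\ge\|\nabla g\|^2.\tag{2.1}$$
Let $R=(-L)^{-1}$ on mean-zero functions, with $R1=0$. By (2.1), $R$ has norm at most $1/n$ on $\mathcal H_n$. Set
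$$Qy=\beta\cdot\nabla Ry.$$
Then $Q1=0$, and for mean-zero $y$,
$$\|Qy\|\le|\beta|_\infty\|\nabla Ry\|\le|\beta|_\infty\|N^{-1/2}y\|.\tag{2.2}$$
Hence $Q$ is compact. Both $R$ and $Q$ preserve real functions.

### 2.2 The expansion at all orders

By [GS16, Proposition 4], $Y$ has a unique stationary distribution and converges to it in law from every starting point.

**Proposition 1.** *The measure $\mu^Y$ has a density $f^Y\in L^2(\gamma)$ with respect to $\gamma$. With $c_j=(Q^*)^j1$,*
$$f^Y=1+Q^*f^Y,\qquad f^Y-\sum_{j=0}^kc_j=(Q^*)^{k+1}f^Y.\tag{2.3}$$

*Proof.* Start $X$ and $Y$ from the same point, of law $\gamma$, and drive them by the same noise. Since $e^{-At}$ has norm at most $e^{-t}$, we have $|Y_t-X_t|\le|\beta|_\infty$. Let $P^X,P^Y$ be the time-one kernels. For $|v|\le|\beta|_\infty$,
$$P^Y|h|(x+v)\le C\big(P^X|h|^{3/2}(x+v)\big)^{2/3}\le C'\big(P^X|h|^2(x)\big)^{1/2}.$$
Here Hölder's inequality is applied first to the Girsanov density and then to the density of a Gaussian shift. So the mean of $|h(Y_{t+1})|$ is at most $C'\|h\|$. Letting $t\to\infty$ for bounded continuous $h$ gives $f^Y\in L^2(\gamma)$.

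For a polynomial $h$, stationarity gives $\langle f^Y,(L+\beta\cdot\nabla)Rh\rangle=0$, that is, $\langle f^Y,h\rangle=\mathbb Eh+\langle f^Y,Qh\rangle$. This is the first identity, and the second follows by iteration. ∎

For the drift $\varepsilon\beta$ with $\varepsilon$ small, the density is therefore $\sum_j\varepsilon^jc_j$. By uniqueness of Taylor coefficients, $c_1$ and $c_2$ are the terms $c_1$ and $c_{21}+c_{22}$ of [GS16]. We use (1.2) to define $\mu^{Y,k}$ for all $k\ge0$.

If the spectral radius $\varrho(Q)$ is less than one, (2.3) gives geometric convergence in $L^2(\gamma)$, hence in total variation. Otherwise $Q$ has an eigenvalue of modulus at least one, by compactness. Subtracting the mean of an eigenfunction gives
$$y=\varepsilon\,\Pi_{\ge1}Qy,\qquad y\ne0,\quad\mathbb Ey=0,\quad\varepsilon\in\mathbb C,\quad|\varepsilon|\le1.\tag{2.4}$$

### 2.3 Multiplication by a Lipschitz field

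**Lemma 1.** *Let $\operatorname{Lip}\beta\le\ell$, and let $F$ be a $\mathbb C^d$-valued polynomial of degree at most $j$.*

*(a) $\|\nabla\Pi_{\ge j+1}(\beta\cdot F)\|\le(j+1)\,\ell\,\|F\|$.*

*(b) If $\beta$ has rank at least $r\ge1$, then $\|\Pi_{\ge j+1-r}(\beta\cdot F)\|\le(j+1)^{(r+1)/2}\,\ell\,\|F\|$.*

*Proof.* We use $\partial_i(\beta\cdot F)=\partial_i\beta\cdot F+\beta\cdot\partial_iF$, together with
$$\sum_i\|\partial_i\beta\cdot F\|^2\le\ell^2\|F\|^2,\qquad\sum_i\|\partial_iF\|^2\le j\|F\|^2.$$

(a) The case $j=0$ is immediate. For $j\ge1$, induction gives
$$\|\Pi_{\ge j}(\beta\cdot\partial_iF)\|\le j^{-1/2}\|\nabla\Pi_{\ge j}(\beta\cdot\partial_iF)\|\le\sqrt j\,\ell\,\|\partial_iF\|.$$
Hence $\|\Pi_{\ge j}\nabla(\beta\cdot F)\|\le(\ell+j\ell)\|F\|$.

(b) Let $C_j$ be the best constant in $\|\Pi_{\ge j+1-r}(\beta\cdot F)\|\le C_j\|F\|$, with $C_{-1}=0$. Put $n_j=\max(1,j+1-r)$. Since $\mathbb E[\beta\cdot F]=0$ when $j<r$, we may replace $\Pi_{\ge j+1-r}$ by $\Pi_{\ge n_j}$. Differentiating as in (a) gives
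$$\sqrt{n_j}\,C_j\le\ell+\sqrt j\,C_{j-1}.$$
The product $\prod_{i=1}^j(i/n_i)$ has all its factors at least one, and it is at most $(j+1)^{r-1}$. Iterating gives $C_j\le(j+1)\,\ell\,(j+1)^{(r-1)/2}$. ∎

**Lemma 2.** *If $\operatorname{Lip}\beta\le\ell$, then $\|Q\Pi_{\ge n}\|\le\|\beta\|/\sqrt n+3\ell$ for $n\ge1$.*

*Proof.* We use the standard entropy argument; see [Led01, Chapter 5]. For $\rho=|\beta|-\mathbb E|\beta|$, Gaussian concentration gives $\mathbb Ee^{\rho^2/(4\ell^2)}\le\sqrt2$. If $\|F\|=1$, the entropy inequality and the logarithmic Sobolev inequality give
$$\|\rho F\|^2\le4\ell^2\big(2\|\nabla F\|^2+\log\sqrt2\big)\le8\ell^2\big(\|\nabla F\|^2+\|F\|^2\big).$$
For $F=\nabla R\,\Pi_{\ge n}y$ we have $\|F\|\le\|y\|/\sqrt n$ and $\|\nabla F\|^2+\|F\|^2\le\|y\|^2$. Conclude with $|\beta|\le\|\beta\|+|\rho|$. ∎

### 2.4 Gradient drifts and complex zeros

A *smooth gradient model* has $A=\mathrm{Id}$, $\Sigma=\sqrt2\,\mathrm{Id}$ and $\beta=\nabla B$, where $\beta$ and each of its derivatives is bounded. If $\operatorname{Lip}\beta<1$, such a model satisfies all the hypotheses that [GS16] places on (1.1).

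For real $\varepsilon$, the drift $\varepsilon\beta$ has stationary density $e^{\varepsilon B}/Z(\varepsilon)$, where $Z(\varepsilon)=\mathbb Ee^{\varepsilon B}$. Thus, near $\varepsilon=0$,
$$Z(\varepsilon)\sum_j\varepsilon^jc_j=e^{\varepsilon B}.\tag{2.5}$$

**Lemma 3.** *Consider real Lipschitz functions $G$ indexed by $s\to\infty$, in dimensions that may depend on $s$. Assume that, for each fixed $K$,*
$$Z_0(\varepsilon):=\mathbb Ee^{\varepsilon G}=(1+o(1))\,e^{\varepsilon^2s^2/2}+o(e^{-s^2/2})\tag{2.6}$$
*uniformly for $|\operatorname{Re}\varepsilon|\le1/s$ and $|\operatorname{Im}\varepsilon|\le K$. Fix $c>0$ and a real polynomial $p(t)=\sum_{j=1}^np_j\sin jt$ with $p_1>0$. Set $\eta=2e^{c-s^2/2}/p_1$, and let $B$ define a smooth gradient model with*
$$|B-G-\eta\,p(G)|_\infty=o(\eta).$$
*Then, for large $s$, $Z$ has a zero $\varepsilon_0=i(1-(c+o(1))s^{-2})$ in the open unit disc. Moreover, the sequence $\int h\,d\mu^{Y,k}$ is unbounded in $k$ for some real $h\in C_c^\infty$.*

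*Proof.* Let $\varepsilon=i(1-\zeta/s^2)$, with $\zeta$ in a compact subset of $\mathbb C$. Since $Z_0(\operatorname{Re}\varepsilon)=O(1)$,
$$Z(\varepsilon)=Z_0(\varepsilon)+\frac{\varepsilon\eta}{2i}\sum_jp_j\big(Z_0(\varepsilon+ij)-Z_0(\varepsilon-ij)\big)+o(\eta).$$
By (2.6), $Z_0(\varepsilon-i)\to1$ and the other shifted terms tend to zero. Hence $e^{s^2/2}Z(\varepsilon)\to e^\zeta-e^c$ locally uniformly. Hurwitz's theorem gives the zero.

Choose $h$ with $\mathbb E[he^{\varepsilon_0B}]\ne0$. By (2.5), the series $\sum_j\varepsilon^j\langle c_j,h\rangle$ has radius of convergence at most $|\varepsilon_0|<1$. ∎

For one-dimensional and radial models, we can bound the error from below at every order. Write $B=b(t)$ in one of two settings:

- $d=1$, $t=x\in I=\mathbb R$ and $\psi_0(t)=-t^2/2$;
- $d\ge2$, $t=|x|\in I=(0,\infty)$ and $\psi_0(t)=(d-1)\log t-t^2/2$, with $b$ a smooth function of $t^2$ near zero.

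**Lemma 4.** *In the situation of Lemma 3, suppose $B=b(t)$ as above, and put $\psi=\psi_0+\varepsilon_0b$. Assume that, on $I$ and with $C$ independent of $s$,*
$$0<b'\le Cs,\qquad\operatorname{Re}\psi''\le-\tfrac12,\qquad|\psi'|\ge\tfrac s2,\qquad|\psi''|\le Cs^{-2}|\psi'|^2.\tag{2.7}$$
*Then, for large $s$, $|\mu^Y-\mu^{Y,k}|_{TV}\ge\frac12|\varepsilon_0|^{-k}$ for all $k\ge0$.*

*Proof.* Since $Z(\varepsilon_0)=0$, we have $\int_Ie^\psi=0$. Define $g$ by
$$g'(t)=e^{-\psi(t)}\int_{\inf I}^te^\psi=-e^{-\psi(t)}\int_t^\infty e^\psi .$$
Use the integral on the side of $t$ away from the maximum of $\operatorname{Re}\psi$. On that side, $\operatorname{Re}\psi(\tau)\le\operatorname{Re}\psi(t)-(\tau-t)^2/4$. The identity $e^\psi=(e^\psi/\psi')'+e^\psi\psi''/\psi'^2$ then gives $g'=1/\psi'+O(s^{-2})$ uniformly.

Set $y=\varepsilon_0b'g'$. As $|\psi'|\ge b'\operatorname{Im}\varepsilon_0$ and $\varepsilon_0\to i$, we get $|y|_\infty\le1+o(1)$.

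Viewed on $\mathbb R^d$, $g$ is smooth with bounded gradient. The equation $g''+\psi'g'=1$ reads $-Lg=y-1$. Testing against polynomials gives $\mathbb Ey=1$ and $Ry=g-\mathbb Eg$, so $Qy=y/\varepsilon_0$. By (2.3), $\langle f^Y,y\rangle=\varepsilon_0/(\varepsilon_0-1)$ and
$$\int y\,d(\mu^Y-\mu^{Y,k})=\frac{\varepsilon_0^{-k}}{\varepsilon_0-1}.$$
The claim follows because $|\varepsilon_0-1|\to\sqrt2<2$. ∎

## 3 Main threshold results

Assumptions (A-i) and (A-ii) remain in force. We say that the expansion

- *converges* if $\varrho(Q)<1$, so that its error decays geometrically in $L^2(\gamma)$ and in total variation;
- *diverges* if $\int h\,d\mu^{Y,k}$ is unbounded in $k$ for some real $h\in C_c^\infty$;
- *fails at every order* if it diverges and, for some $\rho>1$, $|\mu^Y-\mu^{Y,k}|_{TV}\ge\frac12\rho^k$ for all $k\ge0$.

### 3.1 Strategy

For $d=1$, $A=1$ and $\beta\equiv M$, the operator $Q$ maps $\mathcal H_n$ to $\mathcal H_{n-1}$ with weight $M/\sqrt n$. Its spectrum is $\{0\}$. Nevertheless, its powers amplify a component of degree near $M^2$ by roughly $e^{M^2/2}$ on the way down to degree one. A small oscillation of $\beta$ at frequency $M$ sends degree one back up to degree $M^2$, and this loop creates an eigenvalue.

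Lemma 3 constructs the loop, and Lemma 1 limits its upward leg for every drift. For drifts of rank at least $r$, each downward step loses at least $r+1$ degrees, which divides the exponent by $r+1$.

### 3.2 Convergence and divergence

**Theorem 1 (Threshold in the size of the drift).** *For each positive $\kappa\ne\pi/2$ there is $M_0(\kappa)$ such that the following holds for $M\ge M_0(\kappa)$. Consider the bounds*
$$|\beta|_\infty\le M,\qquad\operatorname{Lip}\beta\le\kappa M^2e^{-M^2/2}.\tag{3.1}$$

*(a) If $\kappa<\pi/2$, the expansion converges for every $d$ and every model satisfying (A-i), (A-ii) and (3.1).*

*(b) If $\kappa>\pi/2$, there is a one-dimensional smooth gradient model satisfying (3.1) whose expansion fails at every order.*

**Theorem 2 (Effect of centering).** *Fix $r\ge1$. There are constants $a_r,C_r>0$ with the following properties.*

*(a) Assume (A-i) and (A-ii), and let $M\ge1$. In any dimension, the expansion converges if $\beta$ has rank at least $r$ and*
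$$\|\beta\|\le M,\qquad\operatorname{Lip}\beta\le a_rM^{-r-2}e^{-M^2/(2r+2)}.$$

*(b) For $\delta\in(0,1)$ and all large $M$, there is a divergent smooth gradient model, in some dimension, with $\beta$ of rank at least $r$ and*
$$\|\beta\|\le M,\qquad\operatorname{Lip}\beta\le e^{-(1-\delta)M^2/(2r+2)}.$$

*(c) For all large $d$, there is a divergent smooth gradient model on $\mathbb R^d$ with $\beta$ of rank at least $r$ and $\operatorname{Lip}\beta\le C_r\sqrt{\log d/d}$.*

For the last theorem, set
$$\ell_d^-=\sqrt{\frac{2\log d-9\log\log d}{d}},\qquad\ell_d^+=\sqrt{\frac{2\log d+7\log\log d}{d}}.$$

**Theorem 3 (Threshold in the dimension).** *The following holds for all sufficiently large $d$.*

*(a) Under (A-i) and (A-ii), the expansion converges if $\beta$ is centered and $\operatorname{Lip}\beta\le\ell_d^-$.*

*(b) There is a smooth gradient model on $\mathbb R^d$, with $\beta$ odd and $\operatorname{Lip}\beta\le\ell_d^+$, whose expansion fails at every order.*

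In Theorem 3(b), $\mu^X$ and $\mu^Y$ both have mean zero, so the centering recommended in [GS16] holds exactly. Moreover, $\mu^Y$ is strongly log-concave with condition number tending to one.

### 3.3 Proof of Theorem 1

Steps 1 to 5 prove (a) by contradiction. Take a sequence of models with $M\to\infty$ that satisfy (3.1) and admit a solution $(y,\varepsilon)$ of (2.4). Error terms are in $L^2(\gamma)$ unless stated otherwise. They may depend on $\kappa$ and on a fixed index $k$, but not on $d$, $A$ or $\beta$. Put
$$\Lambda=M^{-2}e^{M^2/2},\qquad\ell=\kappa/\Lambda,\qquad J=\lceil M^3\rceil,\qquad m=M+\ell J.$$
Note that $m^2-M^2\to0$.

**Step 1) Triangular decomposition.** On mean-zero functions, define
$$U=\sum_{j=1}^J\Pi_{\ge j}Q\Pi_j,\qquad D=\Pi_{\ge1}Q-U.$$
Apply Lemma 1(a) to $F=\nabla Rg_j$, which has degree $j-1$. It gives $\|\nabla\Pi_{\ge j}Qg_j\|\le\sqrt j\,\ell\|g_j\|$, and hence $\|\Pi_{\ge j}Qg_j\|\le\ell\|g_j\|$. Therefore
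$$\|\nabla Ug\|\le\ell\sum_{j\le J}\sqrt j\,\|g_j\|,\qquad\|Ug\|\le\ell J\|N^{-1/2}g\|.\tag{3.2}$$
With (2.2), this gives
$$\|Dg\|\le m\|N^{-1/2}g\|,\qquad\|N^{1/2}D^*g\|\le m\|g\|.\tag{3.3}$$
By construction, $D$ strictly lowers every degree $j\le J$. Equivalently,
$$\Pi_{\le n}D^*=\Pi_{\le n}D^*\Pi_{\le n-1}\qquad(n\le J).\tag{3.4}$$

Equation (2.4) reads $y=\varepsilon Dy+\varepsilon Uy$. If $\Pi_{\le J}y$ were zero, (3.3) would force $y=0$. We may therefore normalize $y$ by
$$\sum_{j\le J}\sqrt j\,\|y_j\|=1,\qquad\text{so that}\quad\|\nabla Uy\|\le\ell.\tag{3.5}$$

**Step 2) Comparison with Poisson weights.** Let $h\in\mathcal H_k$ have norm one, with $1\le k\le J$. Set $f=\sum_{n\ge0}(\varepsilon D^*)^nh$. The series converges, because $D^*$ raises degrees up to $J$ and has norm at most $m/\sqrt J$ beyond. Since $f=h+\varepsilon D^*f$,
$$\langle y,h\rangle=\varepsilon\langle Uy,f\rangle,\qquad|\langle y,h\rangle|\le\ell\,\|N^{-1/2}f\|.\tag{3.6}$$

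For $j\ge k$, put $\varphi_j=\|f_j\|^2$ and $\omega_j=m^{2(j-k)}k!/j!$. Then $\varphi_k=\omega_k=1$. By (3.3) and (3.4),
$$\sum_{j=k+1}^nj\varphi_j\le m^2\sum_{j=k}^{n-1}\varphi_j\qquad(k<n\le J),$$
and $\omega$ satisfies this relation with equality. We claim that
$$\sum_{j=k}^n\varphi_j\le\sum_{j=k}^n\omega_j\qquad(k\le n\le J).\tag{3.7}$$
Indeed, if (3.7) holds up to $n-1$, then all partial sums of $j(\varphi_j-\omega_j)$ up to $n$ are non-positive. Abel summation against the decreasing weights $1/j$ gives (3.7) at $n$.

We also have $\|\nabla f\|^2\le k+m^2\|f\|^2$ and $\|\Pi_{\ge J+1}f\|^2\le m^2\|f\|^2/J$. Consequently,
$$\|f\|^2\le\frac{S_k}{1-m^2/J},\qquad S_k:=\sum_{j\ge k}\omega_j\le k!\,m^{-2k}e^{m^2}.\tag{3.8}$$
The sequence $S_k=\sum_{n\ge0}m^{2n}/((k+1)\cdots(k+n))$ is decreasing in $k$.

Now fix $k$ and let $n_0=\lfloor M^2-M^{3/2}\rfloor$. By (3.7) and the Poisson lower tail bound,
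$$\|\Pi_{\le n_0}f\|^2\le k!\,m^{-2k}e^{m^2}e^{-M/3}.\tag{3.9}$$
Splitting $f$ at degree $n_0$ gives $\|N^{-1/2}f\|\le(1+o(1))\sqrt{k!}\,M^{1-k}\Lambda$. Hence, by (3.6),
$$\|y_k\|\le(\kappa+o(1))\sqrt{k!}\,M^{1-k}.\tag{3.10}$$

It remains to control the high degrees. By (3.6), (3.8) and the monotonicity of $S_k$, we have $\max_{k\le j\le J}\|y_j\|=O(M^{2-k})$. Applying $\Pi_{\ge J}$ to the equation for $y$ gives $\|\Pi_{\ge J}y\|\le2\ell$. Use (3.10) in degrees $k,\dots,k+3$ and these two bounds beyond. The result is
$$\|\Pi_{\ge k}y\|=O(M^{1-k})\qquad\text{for each fixed }k.\tag{3.11}$$
In particular $\sum_{5\le j\le J}\sqrt j\|y_j\|\le J\|\Pi_{\ge5}y\|=O(1/M)$. With (3.5) and (3.10), this yields
$$\sum_{2\le j\le J}\sqrt j\,\|y_j\|\to0,\qquad\|y_1\|\to1.\tag{3.12}$$
For $\kappa<1$ this already contradicts (3.10). The next three steps gain the factor $\pi/2$.

**Step 3) The linear part is asymptotically real.** Put $u=\mathbb E\beta/M$ and fix $k\ge1$. Apply Lemma 1(b), with $r=1$, to $\beta-\mathbb E\beta$ and $F=\nabla R\,\Pi_{\le k+1}y$. Bound $Q\Pi_{\ge k+2}y$ by (2.2) and (3.11). The degree-$k$ part of (2.4) becomes
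$$y_k=\varepsilon M\,u\cdot\nabla Ry_{k+1}+O(M^{-k}).$$
With $z_k=(\varepsilon M)^{k-1}y_k/\sqrt{k!}$, this reads
$$z_k=T_kz_{k+1}+o(1),\qquad T_k=\sqrt{k+1}\;u\cdot\nabla R:\mathcal H_{k+1}\to\mathcal H_k.$$
Each $T_k$ is real and has norm at most $|u|\le1$. By (3.10) and (3.12), $1\le\kappa(|\varepsilon||u|)^{k-1}+o(1)$ for every $k$. Therefore
$$|\varepsilon|\to1,\qquad|u|\to1.\tag{3.13}$$

Let $v=u/|u|$ and $w=(k+1)Rz_{k+1}$, so that $\|w\|\le\|z_{k+1}\|$. Decompose $w=w'+w''$ orthogonally, with $w'$ a complex multiple of $\mathrm{He}_{k+1}(v\cdot x)$. In a Hermite basis whose first axis is $v$, we see that $\|\partial_vw\|^2\le(k+1)\|w'\|^2+k\|w''\|^2$. Thus
$$\frac{\|w''\|^2}{k+1}\le\|z_{k+1}\|^2-\|z_k\|^2+o(1).$$

Let $\Delta$ be the distance from $z_1=y_1$ to the set of complex multiples of real elements of $\mathcal H_1$. Up to $o(1)$, $z_1$ is the image of $w$ under a real contraction. Hence $\Delta\le\|w''\|+o(1)$. Summing over $k\le K$ gives
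$$\Delta^2\sum_{k=1}^K\frac1{k+1}\le\kappa^2+o(1).$$
As $K$ is arbitrary, $\Delta\to0$. After multiplying $y$ by a phase, we have $y_1=h+o(1)$, where $h\in\mathcal H_1$ is real and has norm one.

The vector $a=\nabla Rh$ is constant and real, with $|a|\le1$. By (3.2) and (3.12),
$$\nabla Uy=\nabla(\beta\cdot a)+o(\ell).\tag{3.14}$$
The leading term is real and is bounded pointwise by $\ell$.

**Step 4) An approximate equation for the dual function.** Take $f$ from Step 2 for this $h$, and set $\hat f=f/(M\Lambda)$. The estimates of Step 2 with $k=1$, including (3.9), give $\|\hat f\|\le1+o(1)$ and
$$M^{-2}\|\nabla\hat f\|^2=\|\hat f\|^2+o(1),\qquad M^2\|N^{-1/2}\hat f\|^2\le\|\hat f\|^2+o(1).\tag{3.15}$$
Expanding the square shows that $\|M\nabla N^{-1}\hat f-\nabla\hat f/M\|\to0$.

Next let $g=\varepsilon Q^*\hat f$. Then $\hat f-g=h/(M\Lambda)-\varepsilon U^*\hat f$, so $\|\nabla(\hat f-g)\|\to0$ by (3.2). For every polynomial $P$,
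$$\langle g,-LP\rangle=\varepsilon\langle\hat f,\beta\cdot\nabla P\rangle.$$
Take $P=\Pi_{\le n}\bar g$, use (2.1) and let $n\to\infty$. This gives $\|\nabla g\|^2\le\operatorname{Re}\mathbb E[\varepsilon\hat f\,\beta\cdot\nabla\bar g]$. By (3.15),
$$\|\nabla g-\varepsilon\beta\hat f\|^2\le M^2\|\hat f\|^2-\|\nabla g\|^2=o(M^2).$$
We have shown that
$$M\nabla N^{-1}\hat f=\nabla\hat f/M+o(1)=\varepsilon\beta\hat f/M+o(1).\tag{3.16}$$

Insert (3.14) and (3.16) into (3.6). We obtain
$$1+o(1)=\varepsilon\Lambda\,\mathbb E\big[\nabla Uy\cdot M\nabla N^{-1}\hat f\big]=\varepsilon^2\kappa\,\mathbb E[\xi\hat f]+o(1),\qquad\xi=\frac{\beta\cdot\nabla(\beta\cdot a)}{\ell M}.$$
The function $\xi$ takes values in $[-1,1]$. So, for a suitable unimodular multiple $\phi$ of $\hat f$,
$$1\le\kappa\,\mathbb E|\operatorname{Re}\phi|+o(1).\tag{3.17}$$

**Step 5) Equidistribution of the phase.** By the Poincaré inequality and (3.13), $v\cdot\beta/M\to1$ in $L^2(\gamma)$. Hence (3.16) and the Cauchy–Schwarz inequality give
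$$\mathbb E|\partial_v\phi/M-\varepsilon\phi|\to0.$$

Let $\chi$ be a $2\pi$-periodic $C^1$ function and put $\Phi(z)=|z|\chi(\arg z)$. This function is Lipschitz, and it is $C^1$ away from zero. Gaussian integration by parts gives
$$M^{-1}\mathbb E[\partial_v\Phi(\phi)]=M^{-1}\mathbb E[(v\cdot x)\Phi(\phi)]\to0.$$
Apply the chain rule on $\{\phi\ne0\}$; the derivative vanishes almost everywhere on the complement. This yields
$$\mathbb E\Big[|\phi|\big(\operatorname{Re}\varepsilon\;\chi(\arg\phi)+\operatorname{Im}\varepsilon\;\chi'(\arg\phi)\big)\Big]\to0.$$

The choice $\chi=1$ gives $\operatorname{Re}\varepsilon\;\mathbb E|\phi|\to0$. Put $\Gamma=\mathbb E|\operatorname{Re}\phi|-\frac2\pi\mathbb E|\phi|$. Since $|\Gamma|\le\mathbb E|\phi|$, we have $\Gamma\operatorname{Re}\varepsilon\to0$. The choice $\chi'=|\cos|-2/\pi$ then gives $\Gamma\operatorname{Im}\varepsilon\to0$. As $|\varepsilon|\to1$, it follows that $\Gamma\to0$.

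Thus $\mathbb E|\operatorname{Re}\phi|\le2/\pi+o(1)$, and (3.17) forces $\kappa\ge\pi/2$. This proves (a).

**Step 6) The matching example.** Let $\kappa>\pi/2$. Choose the sine polynomial $p$ so that $-p''$ is a Fejér mean of $\operatorname{sign}(\sin t)$. Then $|p''|\le1$, and $p_1$ can be made arbitrarily close to $4/\pi$. Fix $p$ and $c>0$ with $2e^c/p_1<\kappa$.

Take $s=M-M^{-2}$ and $G(x)=sx$, for which (2.6) is exact. With $\eta$ as in Lemma 3, set
$$B(x)=sx+\eta\,p(sx).$$
For large $M$,
$$|\beta|_\infty\le s+O(\eta s)\le M,\qquad\operatorname{Lip}\beta\le\eta s^2\le\kappa M^2e^{-M^2/2}.$$
Conditions (2.7) hold because $b'=s(1+o(1))$ and $\psi''=-1+o(1)$ uniformly. Lemmas 3 and 4 prove (b). ∎

### 3.4 Proof of Theorem 2

**Step 1) Convergence.** Let $\ell$ be the bound on $\operatorname{Lip}\beta$ in (a). Suppose that (2.4) holds, and put $t_n=\|\Pi_{\ge n}y\|$. Split $y$ into $\Pi_{\ge n+r+1}y$ and $\Pi_{\le n+r}y$. Lemma 2 and Lemma 1(b) give, for $n\ge1$,
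$$t_n\le\Big(\frac M{\sqrt{n+r+1}}+3\ell\Big)t_{n+r+1}+\ell\,(n+r)^{(r+1)/2}\,t_1.$$

Set
$$K=\lceil4M^2\rceil,\qquad J=1+K(r+1),\qquad m=M+3\ell\sqrt J,\qquad\theta=\frac{m^2}{r+1}.$$
If $a_r$ is small, then $m^2\le M^2+1$, and so $\theta\le K/4$. Iterate the inequality over $n=1+k(r+1)$ for $0\le k<K$. With $w_k=(\theta^k/k!)^{1/2}$,
$$t_1\le\Big(w_K+\ell J^{(r+1)/2}\sum_{k<K}w_k\Big)t_1.$$
Here $w_K\le(e/4)^{K/2}<1/2$, and $\sum_{k<K}w_k\le\sqrt K\,e^{\theta/2}$. The second term in the bracket is therefore at most $a_r$ times a constant depending only on $r$. For small $a_r$ we get $t_1=0$, a contradiction. This proves (a).

**Step 2) A sum of independent terms.** Choose $h_0,\dots,h_r\in C_c^\infty(\mathbb R)$ with $\mathbb E[h_i\,\mathrm{He}_j]=\delta_{ij}$ for $i,j\le r$. Cut off $\mathrm{He}_{r+1}$ far from the origin, subtract a small combination of the $h_i$, and normalize. This produces a real $q\in C_c^\infty(\mathbb R)$ with
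$$\Pi_{\le r}q=0,\qquad\|q\|=1,\qquad\|q'\|^2\le\frac{r+1}{1-\delta/2}.$$

For large $d$, set
$$s^2=\log d+3\log\log d,\qquad\eta=2e^{1-s^2/2}\asymp d^{-1/2}s^{-3}.\tag{3.18}$$
Let $\sigma=s/\sqrt d$ and $G(x)=\sigma\sum_{j=1}^dq(x_j)$. For bounded $\varepsilon$,
$$\mathbb Ee^{\varepsilon G}=\big(1+\varepsilon^2\sigma^2/2+O(\sigma^3)\big)^d.$$
Since $d\sigma^3\to0$, (2.6) holds.

**Step 3) Restoring orthogonality.** For a multi-index $\alpha$ with $|\alpha|\le r$, let
$$b_\alpha=\mathbb E\Big[\sin G\prod_j\mathrm{He}_{\alpha_j}(x_j)\Big]=\operatorname{Im}\prod_j\mathbb E\big[e^{i\sigma q}\,\mathrm{He}_{\alpha_j}\big].$$
A factor with $\alpha_j\ge1$ is $O(\sigma^2)$, because both $1$ and $q$ are orthogonal to $\mathrm{He}_{\alpha_j}$. If $\alpha$ has $n$ non-zero entries, then $b_\alpha=O(\sigma^{2n}e^{-s^2/2})$. There are $O(d^n)$ such indices, so $\sum|b_\alpha|=O(s^{2r}e^{-s^2/2})$.

Consequently the function
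$$P(x)=\sum_{|\alpha|\le r}b_\alpha\prod_{j:\,\alpha_j\ge1}h_{\alpha_j}(x_j),$$
its gradient and its Hessian are uniformly $o(1)$. By biorthogonality, $\Pi_{\le r}P=\Pi_{\le r}\sin G$.

**Step 4) Conclusion.** Put $B=G+\eta(\sin G-P)$. Then $\Pi_{\le r}B=0$, so $\beta=\nabla B$ has rank at least $r$. The expansion diverges by Lemma 3, with $p=\sin$ and $c=1$. Moreover,
$$\|\beta\|\le(1+o(1))\,s\|q'\|,\qquad\operatorname{Lip}\beta=O(\sigma+\eta s^2)=O(s/\sqrt d)=O(s^4e^{-s^2/2}).$$
Taking $\delta=1/2$ proves (c). For (b), take the largest $d$ for which $s^2\le(1-3\delta/4)M^2/(r+1)$. ∎

### 3.5 Proof of Theorem 3

**Step 1) Convergence.** Put $M=\sqrt d\,\ell_d^-$. The Poincaré inequality gives $\|\beta\|\le M$. Theorem 2(a) with $r=1$ applies as soon as
$$M^4\le a_1\sqrt d\,e^{-M^2/4}=a_1(\log d)^{9/4}.$$
This holds for large $d$, since $M^4\le4(\log d)^2$.

**Step 2) A radial example.** Take $s$ and $\eta$ from (3.18), and let $\lambda=s\sqrt{2/d}$ and $t_0=\sqrt d+2s$. Choose a smooth function $\chi$ with $0\le\chi'\le1$ that equals $t$ on $[0,t_0]$ and is constant beyond $t_0+1$. Set
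$$G(x)=\lambda\Big(\int_0^{|x|}\chi-\frac d2\Big),\qquad B=G+\eta\sin G.$$
The drift $\beta=\nabla B$ is odd. The Hessian of $G$ has eigenvalues in $[0,\lambda]$, and $|\nabla G|\le\lambda(t_0+1)$. Hence
$$\operatorname{Lip}\beta\le\lambda(1+\eta)+\eta\lambda^2(t_0+1)^2=\lambda\big(1+O(s^{-2})\big).$$
So $d(\operatorname{Lip}\beta)^2\le2s^2+O(1)$, and $\operatorname{Lip}\beta\le\ell_d^+$ for large $d$.

**Step 3) The complex zero.** Let $G_0=\lambda(|x|^2-d)/2$. For bounded $\varepsilon$,
$$\mathbb Ee^{\varepsilon G_0}=(1-\varepsilon\lambda)^{-d/2}e^{-\varepsilon\lambda d/2}=\exp\big(\varepsilon^2s^2/2+O(s^2\lambda)\big).$$
We have $G=G_0$ on $\{|x|\le t_0\}$ and $0\le G\le G_0$ elsewhere. Also $\gamma(|x|>t_0)\le e^{-2s^2}$. For $|\operatorname{Re}\varepsilon|\le1/s$, the Cauchy–Schwarz inequality gives
$$|\mathbb Ee^{\varepsilon G}-\mathbb Ee^{\varepsilon G_0}|\le2\big(\mathbb Ee^{2G_0/s}\big)^{1/2}e^{-s^2}=O(e^{-s^2}).$$
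Thus (2.6) holds and Lemma 3 applies.

**Step 4) Failure at every order.** We check (2.7). Here $b'=\lambda\chi\,(1+\eta\cos G)$ is positive and $O(s)$, and
$$\psi''=-1-(d-1)/t^2+o(1).$$
For $t\ge\sqrt d/2$, we have $|\psi'|\ge b'\operatorname{Im}\varepsilon_0\ge s/2$ and $|\psi''|\le6$. For $t\le\sqrt d/2$, we have
$$|\psi'|\ge\frac{d-1}t-(1+2\lambda)t\ge\frac d{2t},\qquad|\psi''|\le\frac{2d}{t^2}.$$
In this range $|\psi'|\ge\sqrt d$ and $|\psi''|/|\psi'|^2\le8/d$. Lemma 4 completes the proof. ∎

## 4 Application to zeros of Gaussian integrals

Let $B:\mathbb R^d\to\mathbb R$ have a bounded Lipschitz gradient, and let $Z(\varepsilon)=\mathbb Ee^{\varepsilon B}$.

**Corollary 1.**

*(a) Let $0<\kappa<\pi/2$ and $M\ge M_0(\kappa)$. If $|\nabla B|_\infty\le M$ and $\operatorname{Lip}\nabla B\le\kappa M^2e^{-M^2/2}$, then $Z$ has no zero in the closed unit disc. For each $\kappa>\pi/2$ and all large $M$, this is false already for $d=1$.*

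*(b) Let $d$ be large. If $\mathbb E\nabla B=0$ and $\operatorname{Lip}\nabla B\le1$, then $Z(\varepsilon)\ne0$ for $|\varepsilon|\le\ell_d^-$. For some smooth $B$ with these properties, $Z$ has a zero with $|\varepsilon|<\ell_d^+$.*

*Proof.* Take $A=\mathrm{Id}$ and $\beta=\nabla B$. If $\varrho(Q)<1$, the series in (2.5) is holomorphic in a neighborhood of the closed unit disc, so (2.5) holds there. Its right-hand side never vanishes, and therefore neither does $Z$. Apply this with Theorem 1(a), and then with Theorem 3(a) for the potential $\ell_d^-B$.

The zeros are those given by Lemma 3 in the proofs of Theorems 1(b) and 3(b). In the second case, divide the potential by $\ell_d^+$. ∎
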